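# Limits to Generic Convergence of Descent Methods with Exact Line Search in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aizicovici, Reich and Zaslavski proved that a continuous, coercive convex function which attains its minimum is minimized by the flow of a generic pair consisting of an initial point and a locally Lipschitz descent field. We ask whether the flow can be replaced by exact line search. In their strong topology this is possible for all such functions only in finite dimensions. With uniform convergence on bounded sets, generic convergence is restored in superreflexive spaces, but fails for a Lipschitz convex function on $\ell_1$.

## 1. Introduction

Let $X$ be a real Banach space and let $f:X\to\mathbb R$ be a continuous convex function such that

C(i) $f(x)\to\infty$ as $\|x\|\to\infty$;

C(ii) $f$ attains its minimum at some point $\bar x$.

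Write $f^0(x,u)$ for the right-hand directional derivative, $B(x,r)$ for a closed ball, and $B(r)=B(0,r)$. Let $\mathcal A_c$ consist of the continuous maps $V:X\to X$ which are bounded on bounded sets and satisfy $f^0(x,Vx)\le0$ for all $x$. Let $\mathcal A$ consist of its locally Lipschitz members.

The *weak topology* is that of uniform convergence on bounded sets. Convergence $V_j\to V$ in the *strong topology* of $\mathcal A$ also requires the Lipschitz constant of $V_j-V$ on each ball to tend to zero. Both $\mathcal A_c$ with the weak topology and $\mathcal A$ with the strong one are completely metrizable. In products, $X$ always carries its norm topology.

Extending [2], Aizicovici, Reich and Zaslavski [1] showed that $f(y(t))\to\min f$ along the solution of $y'=Vy$, $y(0)=z$, for all $(z,V)$ in a countable intersection of weakly open, strongly dense subsets of $X\times\mathcal A$. See [3] for later work. A distinctive feature of [1] is that neither $V$ nor $f$ has to be uniformly continuous on bounded sets.

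We study how much of this survives in discrete time. Reich and Zaslavski [10, 11] proved generic convergence theorems for exact line search. However, the theorems of this kind known to me need a uniform continuity assumption on either the field or the subdifferential of $f$. Without it, the answer turns out to depend on both the topology and the geometry of $X$.

Jamming of line search methods on nonsmooth convex functions is classical [12]; see also [4], and [6] for nonconvergent iterates in the smooth case. Those examples concern particular methods, and the classical jamming comes from a discontinuity of the direction field. Here the fields are locally Lipschitz and the failure occurs on an open set of fields and initial points.

Section 2 contains the statements and Section 3 contains three auxiliary facts. Sections 4–6 are devoted to the proofs.

## 2. The main results

Let $M(x,w)$ be the set of minimizers of $t\mapsto f(x+tw)$ on $[0,1]$. A *line search sequence* for $(z,V)$ satisfies
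$$x_0=z,\qquad x_{k+1}=x_k+t_kVx_k,\qquad t_k\in M(x_k,Vx_k).$$
The *leftmost* sequence always uses the least minimizer (compare [7]). Let $\mathcal G(\epsilon)$ be the set of pairs all of whose line search sequences satisfy $\inf_kf(x_k)<\min f+\epsilon$. It is weakly open by Proposition 3.1. The exact analogue of the theorem of [1] would say that it is strongly dense for each $\epsilon>0$.

**Theorem 2.1.** *If $\dim X<\infty$, then for every $f$ as above and every $\epsilon>0$, the pairs of $\mathcal G(\epsilon)$ are strongly dense in $X\times\mathcal A$.*

*If $\dim X=\infty$, then there are an equivalent norm $f$ on $X$ and a nonempty strongly open set $\mathcal U\subset X\times\mathcal A$ such that:*

(i) *for each $(z,W)\in\mathcal U$, the solution of $y'=Wy$, $y(0)=z$, satisfies $f(y(t))\le e^{-t/4}f(z)$;*

(ii) *for each $(z,W)\in\mathcal U$, the leftmost line search sequence satisfies $f(x_k)\ge1$ for all $k$;*

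(iii) *the pairs having only one line search sequence form a strongly dense $G_\delta$ subset of $\mathcal U$.*

By (iii), no rule for breaking ties restores generic convergence. In superreflexive spaces, a change of topology does.

**Theorem 2.2.** *Let $X$ be superreflexive. For every $f$ as above and every $\epsilon>0$, the pairs of $\mathcal G(\epsilon)$ form a weakly open, weakly dense set, both in $X\times\mathcal A_c$ and in $X\times\mathcal A$. Consequently, for all pairs in a dense $G_\delta$ subset of $X\times\mathcal A_c$, every line search sequence is minimizing.*

This in turn cannot be extended to all Banach spaces.

**Theorem 2.3.** *Suppose that $\ell_1$ is a quotient of $X$. Then there are a Lipschitz convex function $f$, with $f(0)=0$ and $f(x)\ge\|x\|/2000$, and a pair in $X\times\mathcal A$ with the following property. For all pairs in some weak neighborhood of it in $X\times\mathcal A_c$, every line search sequence satisfies $f(x_k)\ge3/2$ for all $k$.*

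I do not know whether the conclusion of Theorem 2.2 characterizes superreflexivity.

## 3. Auxiliary results

After translations, we assume that $\bar x=0$ and $f(0)=0$. As in [1], put $V_\gamma x=Vx-\gamma x$ for $\gamma\in(0,1)$. This is again a descent field. We also write $\langle s\rangle=\min\{1,\max\{0,s\}\}$.

**Proposition 3.1.** *If $(z^j,V^j)\to(z,V)$ weakly, then any line search sequences for the pairs $(z^j,V^j)$ converge termwise, along a subsequence of $j$, to a line search sequence for $(z,V)$. In particular, $\mathcal G(\epsilon)$ is weakly open.*

*Proof.* Pass to a diagonal subsequence along which $t_k^j\to t_k$ for each $k$. Inductively, $x_k^j\to x_k$ and $V^jx_k^j\to Vx_k$, where $x_{k+1}=x_k+t_kVx_k$. Minimality passes to the limit. Hence the complement of $\mathcal G(\epsilon)$ is closed. ∎

**Proposition 3.2.** *For each $x$, there is a dense set of $w\in X$ for which either $M(x,w)$ is a singleton or $f$ vanishes somewhere on $[x,x+w]$.*

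*Proof.* Suppose that a nonempty open set $O$ contains no such vector. The closed sets $\{w:[a,b]\subset M(x,w)\}$, with rational $0<a<b<1$, cover $O$. One of them therefore has an interior point $w\in O$.

Fix $a<s<t<b$. Since $f(x+sw')=f(x+tw')$ for $w'$ near $w$,
$$sf^0(x+sw,h)=tf^0(x+tw,h)\quad\text{for all }h.$$
As $f$ is constant on $x+[a,b]w$, its subdifferentials at $x+sw$ and $x+tw$ coincide, and so do its directional derivatives. These must then vanish. Thus $x+sw$ minimizes $f$, a contradiction. ∎

The next fact is a form of Zangwill's closedness argument [13].

**Proposition 3.3.** *Let $V\in\mathcal A_c$ and $\epsilon,r>0$, with $f\le\epsilon/2$ on $B(2r)$. Put $\Omega(x)=B(V_\gamma x,\gamma r)$. If $f(u)\ge\epsilon$, then there is $s\in(0,1)$ such that*
$$f(x+sw)\le f(u)-\gamma s\epsilon/4\quad\text{for all }x\text{ near }u\text{ and all }w\in\Omega(x).\tag{3.1}$$
*Hence a sequence $x_{k+1}=x_k+t_kw_k$ with $w_k\in\Omega(x_k)$, $t_k\in M(x_k,w_k)$ and $f(x_k)\ge\epsilon$ has strictly decreasing values and no cluster point.*

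*Proof.* Put $u_s=u+s(1-\gamma s)^{-1}Vu$. Choose $s$ so small that $(1-\gamma s)(f(u_s)-f(u))\le\gamma s\epsilon/4$. Then $x+sw=(1-\gamma s)u_s+\gamma sh$, where
$$\gamma sh=(1-\gamma s)(x-u)+s(Vx-Vu)+s(w-V_\gamma x).$$
For $x$ near $u$ we have $\|h\|\le2r$, and convexity gives (3.1). A cluster point $u$ would satisfy $f(u)=\inf_kf(x_k)$, contrary to (3.1). ∎

## 4. Proof of Theorem 2.1

If $\dim X<\infty$, every line search sequence has a cluster point. Thus $(z,V_\gamma)\in\mathcal G(\epsilon)$ by Proposition 3.3. Since $V_\gamma\to V$ strongly as $\gamma\to0$, the first assertion follows.

Let $\dim X=\infty$. Take a normalized basic sequence $(e_n)_{n\ge0}$ [9] and extend its coefficient functionals to a bounded sequence $(\xi_n)$ in $X^*$. Passing to the equivalent norm $\max\{\|x\|,\sup_n|\xi_n(x)|\}$, we have $\|e_n\|=\|\xi_n\|=1$. For $n\ge1$, set
$$\delta=10^{-4},\quad r=100\delta,\quad a_n=2^{-n}\delta,\quad\omega_n=a_n^3,\quad\lambda_n=1+8a_n,$$
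$$p_n=e_0+e_n,\qquad b_n=\frac{\xi_0+\xi_n}{2-\omega_n},$$
and define
$$f(x)=\sup\{\|x\|/4,\ |\xi_0(x)|,\ |\xi_n(x)|,\ |b_n(x)|:\ n\ge1\}.$$
This is a norm with $\|x\|/4\le f(x)\le1.01\|x\|$. Near each point of $B(p_n,2r)$ it equals $\max\{\xi_0,b_n,\xi_n\}$, and $f\le1.03$ on that ball. Note that
$$\xi_0\ge b_n\iff\xi_n\le(1-\omega_n)\xi_0,\qquad \xi_n\ge b_n\iff\xi_0\le(1-\omega_n)\xi_n.\tag{4.1}$$

The iterates will bounce across the thin face where $f=b_n$ while their direction slowly turns. They leave as soon as the adjacent large face slopes downward, and so they cross that face with almost no gain.

Define
$$\theta_n(x)=\Big\langle\frac{2(\xi_n-\xi_0)(x)}{\omega_n}\Big\rangle,\qquad m_n(x)=2\Big\langle\frac{f(x)-\lambda_n+2a_n}{a_n}\Big\rangle-1,$$
$$S_n=e_n-2e_0,\qquad T_nx=m_n(x)e_0+2e_{n+1}-2(x-\xi_0(x)e_0),$$
$$U_n=(1-\theta_n)S_n+\theta_nT_n,\qquad Vx=-x+\sum_{n\ge1}\Big\langle2-\frac{\|x-p_n\|}{r}\Big\rangle(U_nx+x).$$
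The points $p_n$ are $1$-separated, so $V$ is locally Lipschitz. It is also bounded on bounded sets.

**Lemma 4.1.** *We have $f^0(x,Vx)\le-f(x)/3$ for all $x$. In particular, $V\in\mathcal A$.*

*Proof.* Let $x\in B(p_n,2r)$. Both $b_n(S_n)$ and $b_n(T_nx)$ are at most $-0.48$. If $\xi_0(x)=f(x)$, then $\theta_n(x)=0$ and $\xi_0(U_nx)=-2$. If $\xi_n(x)=f(x)$, then $\theta_n(x)=1$ and $\xi_n(U_nx)\le-1.96$. Thus $f^0(x,U_nx)\le-0.48\le-f(x)/3$. Now use $f^0(x,-x)=-f(x)$ and the convexity of $f^0(x,\cdot)$. ∎

Fix $W\in\mathcal A$ such that
$$W-V\text{ is bounded by }\delta\text{ and is }\delta\text{-Lipschitz on }B(5).\tag{4.2}$$
Consider leftmost steps for $W$. For a given $n$, call $x$ *inner* if $-2\omega_n\le(\xi_n-\xi_0)(x)\le0$, and *outer* if $\xi_0(x)=(1-\omega_n)\xi_n(x)$. In $B(p_n,r)$ we have $\|Wx\|\le6$, and $Vx$ equals $S_n$ at inner points and $T_nx$ at outer points. Put $\mu(x)=\xi_0(Wx)$. At outer points of this ball, $|\mu-m_n|\le\delta$.

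**Lemma 4.2.** *Let $x\in B(p_n,r)$. If $x$ is inner, its successor $x^+$ is outer. If $x$ is outer and $\mu(x)\ge0$, then $x^+$ is inner. In both cases,*
$$\|x^+-x\|\le18\omega_n,\qquad \|x^+-x\|/15\le f(x)-f(x^+)\le19\omega_n.\tag{4.3}$$

*Proof.* Let $w=Wx$. If $x$ is inner, then $\xi_0(w),b_n(w)\le-0.4$ and $\xi_n(w)>0$. Along $x+tw$, the functional $\xi_0-(1-\omega_n)\xi_n$ starts in $(0,4\omega_n]$ and decreases at rate at least $2$. Until it vanishes, $f=\max\{\xi_0,b_n\}$. When it vanishes, $f=\xi_n$, and the step ends.

If $x$ is outer, then $\xi_n(w)\le-1.97$ and $b_n(w)\le-0.4$. The functional $(1-\omega_n)\xi_0-\xi_n$ starts in $[-2.1\omega_n,0)$ and increases at rate at least $0.9$. It vanishes at a time $t_*\le3\omega_n$. Until then $f=\max\{\xi_n,b_n\}$, and at $t_*$ we have $f=\xi_0$. If $\mu(x)\ge0$, the leftmost step ends at this inner point.

In both cases the step time is at most $3\omega_n$ and $f$ has slope at most $-0.4$ throughout. This gives (4.3). ∎

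Call $x$ an *$n$-entry* if it is inner for $n$, $\|x-p_n\|\le22\delta$, and $\lambda_n\le f(x)\le1+5\delta$.

**Lemma 4.3.** *Starting from an $n$-entry, the leftmost sequence either satisfies $f\ge1$ forever or reaches an $(n+1)$-entry.*

*Proof.* Let $o_1,o_2,\dots$ be the successive outer points produced by Lemma 4.2. Since $f(o_1)\ge\lambda_n-a_n$, we have $m_n(o_1)=1$ and $\mu(o_1)>0$.

Whenever $\mu(o_i)\ge0$, we have $m_n(o_i)>-1$, so $f(o_i)>\lambda_n-2a_n$. The next two iterates then have values at least $\lambda_n-2a_n-38\omega_n>1$. By (4.3), they lie within $22\delta+15\cdot5\delta<r$ of $p_n$. Thus the alternation continues, with $f\ge1$, unless there is a first $i\ge2$ with $\mu(o_i)<0$.

In that case put $x=o_i$. Since $\|o_i-o_{i-1}\|\le36\omega_n$, the Lipschitz bound in (4.2) gives
$$0>\mu(x)\ge\mu(o_{i-1})-(2.02/a_n+\delta)\,36\omega_n\ge-a_n.$$
Also $\xi_0(x)=(1-\omega_n)f(x)\ge\lambda_n-3a_n$. Hence $x(t)=x+tWx$ satisfies
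$$\lambda_{n+1}\le\xi_0(x(t))\le1+5\delta,\qquad0\le t\le1.\tag{4.4}$$

Put $y=x-\xi_0(x)e_0$ and $e=Wx-Vx$. Then $\|y\|\le1.02$ and
$$x(t)=\xi_0(x(t))e_0+(1-2t)y+2te_{n+1}+t(e-\xi_0(e)e_0).\tag{4.5}$$
In particular,
$$\xi_{n+1}(x(t))=1-(1-2t)(1-\xi_{n+1}(x))+t\xi_{n+1}(e).$$
By (4.4), this overtakes $(1-\omega_{n+1})\xi_0(x(t))$ at a time $t^*$ with $|1-2t^*|\le7\delta$. By (4.5), $\|x(t^*)-p_{n+1}\|\le22\delta$.

Let $t_*$ be as in the proof of Lemma 4.2. For $t\in[t_*,t^*]$, the definitions of these times and (4.5) yield
$$\|x(t)\|\le3,\qquad -0.1\le\xi_j(x(t))\le(1-\omega_j)\xi_0(x(t))\quad(j\ge1).$$
By (4.1), $f(x(t))=\xi_0(x(t))$ on this interval, where it strictly decreases. At $t^*$ we have $f=b_{n+1}$, and $b_{n+1}(Wx)>0$. So the step ends at $x(t^*)$, which is an $(n+1)$-entry. ∎

*Completion of the proof of Theorem 2.1.* The point $(1+4.5\delta)p_1-\omega_1e_1$ is interior to the set of $1$-entries. Let $\mathcal U$ be the strong interior of the set of pairs $(z,W)$ such that $z$ is a $1$-entry and (4.2) holds. It is nonempty. Since the values $f(x_k)$ do not increase, Lemma 4.3 gives (ii).

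As $f$ is a norm, every descent field vanishes at $0$. Hence, for $x\in B(5)$,
$$f^0(x,Wx)\le-f(x)/3+1.01\delta\|x\|\le-f(x)/4.\tag{4.6}$$
The trajectory stays in $\{f\le f(z)\}\subset B(5)$, so (i) follows.

Let $\mathcal H_n$ consist of the pairs any two of whose line search sequences satisfy $\max_{k\le n}\|x_k-x_k'\|<1/n$. It is open by Proposition 3.1. Suppose that all sequences for $(z,W)\in\mathcal U$ share the terms $x_0,\dots,x_k$. These are distinct by (4.6). Choose a Lipschitz function $\beta:X\to[0,1]$, supported in $B(5)\cap\{f\ge1/2\}$, which equals $1$ at $x_k$ and $0$ at the earlier terms.

For small $e\in X$, the field $W+\beta e$ belongs to $\mathcal A$ by (4.6) and is strongly close to $W$. By Proposition 3.2 and (ii), there are arbitrarily small $e$ for which $M(x_k,Wx_k+e)$ is a singleton. Repeating this $n$ times shows that $\mathcal H_n$ is dense in $\mathcal U$. Baire's theorem gives (iii). ∎

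## 5. Proof of Theorem 2.2

A superreflexive space has an equivalent uniformly smooth norm [8], and we use such a norm. The plan is to steer the iterates to places where a sublevel set is almost flat on the scale of the last step. This is in the spirit of the affine approximation results of [5].

Fix $(z,V)$, $\epsilon>0$ and $\gamma\in(0,1)$. We may assume that $f(z)\ge\epsilon$. Take $r$ and $\Omega$ as in Proposition 3.3. Put $\alpha=\gamma r/4$ and $K(x)=\{f\le f(x)\}$. Choose $R$ with $K(z)\subset B(R)$, and $L\ge\alpha$ with $\Omega(x)\subset B(L)$ for $x\in B(R)$. If $\epsilon\le f(x)\le f(z)$, then
$$B(y,\rho)\subset K(x)\quad\Longrightarrow\quad f(y)\le f(x)-\frac{\epsilon\rho}{2R}.\tag{5.1}$$
Indeed, $\rho\le R$ and $(1+\rho/R)y\in K(x)$, so $f(y)\le f(x)/(1+\rho/R)$.

By uniform smoothness, there is $\sigma\in(0,1/\alpha)$ such that
$$\|u+\sigma w\|+\|u-\sigma w\|\le2\|u\|+\alpha\sigma/2\quad\text{if }\tfrac12\le\|u\|\le2,\ \|w\|\le L.\tag{5.2}$$
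Choose $\kappa\in(0,1/2)$ with $(4+L/\alpha)\kappa\le\alpha\sigma/2$.

**Lemma 5.1.** *Let $\epsilon\le f(x)\le f(z)$ and $B(v,\alpha)\subset\Omega(x)$. There is a nonempty open set $O\subset B(v,\alpha)$ such that, for each $w\in O$ and $t\in M(x,w)$, some $p\in X$ and $\rho>0$ satisfy*
$$\alpha t/2\le\rho\le\alpha,\qquad B(p,\rho)\subset K(x),\qquad\|x+tw-p\|\le(1+\kappa)\rho.$$

*Proof.* Let $T$ be the largest $s\in[0,1]$ with $x+sB(v,\alpha)\subset K(x)$. By (3.1), $T>0$. Put $\eta=\kappa\alpha/L$.

If $T=1$, let $O$ be the interior of $B(v,\alpha)$. Otherwise let $T'=\min\{1,(1+\eta)T\}$, and let $O$ consist of those $w$ in this interior with $f(x+T'w)>f(x)$. This set is nonempty by the maximality of $T$.

In both cases $0<t\le(1+\eta)T$. Take $t'=\min\{t,T\}$, $p=x+t'v$ and $\rho=\alpha t'$. Then $B(p,\rho)\subset K(x)$ by convexity, and $\|x+tw-p\|\le\alpha t'+\eta t'L=(1+\kappa)\rho$. ∎

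**Lemma 5.2.** *There is a finite sequence $x_0=z$, $x_{k+1}=x_k+t_kw_k$, with $w_k\in\Omega(x_k)$ and $t_k\in M(x_k,w_k)$, such that $f(x_n)<\epsilon\le f(x_{n-1})$ and $M(x_k,w_k)$ is a singleton for $k<n-1$.*

*Proof.* Every direction will be selected from a nonempty open set, so we may require it to satisfy Proposition 3.2. We stop when $f<\epsilon$. Suppose that this never happens.

A *primary* step with center $v$ is one whose direction is supplied by Lemma 5.1. Step $0$ is primary with center $V_\gamma x_0$. Suppose that step $k$ is primary, with associated $p$ and $\rho$. Write $y=x_{k+1}$ and $K=K(x_k)$. We continue so that, if $j$ is the next primary index,
$$\sum_{k\le i<j}t_i\le\frac{3\rho}{\alpha},\qquad f(x_k)-f(x_{j+1})\ge\frac{\epsilon\kappa\rho}{2R}.\tag{5.3}$$
If there is no further primary step, the first inequality will hold with $j=\infty$.

If $B(y,\kappa\rho)\subset K$, make step $k+1$ primary with center $V_\gamma y$. Then (5.1) gives (5.3).

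Otherwise, separation yields a functional $\ell$ of norm one with
$$\ell(p)+\rho\le\sup_K\ell\le\ell(y)+\kappa\rho.\tag{5.4}$$
For $i=k+1,k+2,\dots$, as long as $\ell(V_\gamma x_i)>\alpha$, choose $w_i\in\Omega(x_i)$ with $\ell(w_i)>\alpha$. The iterates stay in $K$, so these steps have total time at most $\kappa\rho/\alpha$. This proves the first inequality in (5.3).

Let $j>k$ be the first index with $\ell(V_\gamma x_j)\le\alpha$, if there is one. Make step $j$ primary with center $V_\gamma x_j-3\alpha d$, where $\|d\|=\ell(d)=1$. Then $\ell(w_j)\le-\alpha$.

By (5.4), the vector $u=(y-p)/\rho$ satisfies $1-\kappa\le\ell(u)\le\|u\|\le1+\kappa$. Thus $\|u-\sigma w_j\|\ge1-\kappa+\alpha\sigma$, and (5.2) gives
$$\|u+\sigma w_j\|\le1+3\kappa-\alpha\sigma/2.$$
Since $\|x_j-y\|\le L\kappa\rho/\alpha$, we obtain $\|x_j+\sigma\rho w_j-p\|\le(1-\kappa)\rho$. Therefore $B(x_j+\sigma\rho w_j,\kappa\rho)\subset K$. As $\sigma\rho\le1$, the minimality of $t_j$ and (5.1) give the second inequality in (5.3).

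Sum (5.3) over the primary steps. Each decrement $f(x_i)-f(x_{i+1})$ is counted at most twice, so $\sum t_i<\infty$. Thus $(x_i)$ converges, contradicting Proposition 3.3. ∎

*Completion of the proof of Theorem 2.2.* The points $x_0,\dots,x_{n-1}$ are distinct by (3.1). Choose Lipschitz functions $\beta_k:X\to[0,1]$ with $\beta_k(x_k)=1$ and with disjoint supports in $\{f>\epsilon/2\}$. Set
$$Wx=V_\gamma x+\sum_{k<n}\beta_k(x)(w_k-V_\gamma x_k).$$
At each point, $Wx=Vx+\gamma(h-x)$ for some $h\in B(r)$ with $f(h)\le f(x)$. Hence $W\in\mathcal A_c$, and $W\in\mathcal A$ if $V\in\mathcal A$.

By Lemma 5.2, $(z,W)\in\mathcal G(\epsilon)$. Since $\|Wx-Vx\|\le\gamma(\|x\|+r)$ and $\gamma$ is arbitrary, $\mathcal G(\epsilon)$ is weakly dense. The required $G_\delta$ set is $\bigcap_q\mathcal G(1/q)$. ∎

## 6. Proof of Theorem 2.3

The perturbation may now change arbitrarily from one step to the next. We therefore need, at every point, a ball of directions of fixed radius along all of which line search gains almost nothing per unit time.

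**Lemma 6.1.** *For each $\epsilon>0$ there are a separable Banach space $Y$, a unit vector $\mathbf 1\in Y$, a convex $1$-Lipschitz function $F$ with $F(0)=0$ and $F(y+s\mathbf1)=F(y)+s$, and a locally Lipschitz map $v:Y\to Y$ bounded by $2$, with the following property. Whenever $\|w-v(y)\|\le1/8$, the function $g(t)=F(y+tw)-F(y)$, $t\ge0$, satisfies:*

(a) $g'(0+)<0$;

(b) $g(t)\ge t/4-\epsilon$ *for all $t\ge0$;*

(c) $g(t)\ge-\epsilon t$ *at every minimizer $t$ of $g$.*

*Proof.* Fix an integer $N\ge8/\epsilon$. Give $K=\{0,\dots,N\}^{\mathbb N}$ the product topology, and put $d(p,q)=\max_j|p_j-q_j|/N$. Let $Y=C(K)$, with the norm
$$\|y\|=\max\{\|y\|_\infty,\operatorname{Lip}_d(y)\}.$$
It is equivalent to the supremum norm, because $d(p,q)\ge1/N$ for $p\ne q$. Let $\mathbf1$ be the constant function $1$.

Put $h(0)=0$ and $h(i)=2^{i-N}/N$ for $1\le i\le N$. From now on $p$ and $q$ range over finitely supported elements of $K$. Define
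$$c(p)=\sum_jh(p_j),\qquad F(y)=\sup_p\,(y(p)-c(p)),\qquad D_y(p)=F(y)-y(p)+c(p).$$
Then $F$ has the stated elementary properties, and $g(t)=\sup_p(tw(p)-D_y(p))$. Set $\tau=h(1)$ and $\eta=\tau/48$. Call $u\in Y$ *adapted to $y$* if:

1. $\tau u(p)-D_y(p)\le-\tau/2+2\eta$ for all $p$;
2. some $p$ satisfies $u(p)\ge1/2$ and $D_y(p)\le2/N$;
3. for each $p$ there is $q$ with
$$D_y(q)\le D_y(p)/2+3\eta,\qquad u(q)\ge u(p)+d(p,q)-2/N.$$

*Local construction.* Let $\bar y\in Y$ depend only on the first $m$ coordinates. Such functions are dense in $Y$. The supremum defining $F(\bar y)$ is attained at some $p^*$ supported in $\{1,\dots,m\}$. Moreover,
$$D_{\bar y}(p)\ge\sum_{j>m}h(p_j),\tag{6.1}$$
with equality if $p_j=p_j^*$ for all $j\le m$. Put
$$\Delta(p)=\max_{j\le m}|p_j-p_j^*|/N,\qquad u(p)=p_{m+1}/N-1/2-\Delta(p).$$
Then $-3/2\le u\le1/2$ and $\operatorname{Lip}_d(u)\le2$. We claim that $u$ is adapted to every $y$ with $\|y-\bar y\|<\eta$. For such $y$ we have $|D_y-D_{\bar y}|\le2\eta$.

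For 1, either $p_{m+1}=0$ and $u(p)\le-1/2$, or $D_{\bar y}(p)\ge\tau$. For 2, take $p=(p_1^*,\dots,p_m^*,N,0,\dots)$. For 3, let $q_j=p_j^*$ for $j\le m$ and $q_j=\max\{p_j-1,0\}$ for $j>m$. Then $D_{\bar y}(q)\le D_{\bar y}(p)/2$ by (6.1), while
$$u(q)\ge u(p)+\Delta(p)-1/N,\qquad d(p,q)\le\Delta(p)+1/N.$$
This proves the claim.

*Patching.* Take a locally finite, locally Lipschitz partition of unity $(\psi_i)$ subordinate to these open $\eta$-balls, with associated functions $u_i$. Put $\chi_i=\psi_i/\max_j\psi_j$ and define, pointwise on $K$,
$$v(y)=\max_i\,\big(u_i-2+2\chi_i(y)\big).$$
Some $\chi_i(y)$ equals $1$, so the indices with $\chi_i(y)=0$ can be discarded. Thus $v$ is locally Lipschitz and $\|v(y)\|\le2$.

The function $v(y)$ is adapted to $y$. Condition 1 holds for every remaining term. Condition 2 follows from a term with $\chi_i(y)=1$, and condition 3 from a term attaining the maximum at $p$.

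*Verification.* Let $\|w-v(y)\|\le1/8$. Condition 1 gives $g(\tau)\le-\tau/4=-12\eta$, which proves (a). Condition 2 gives (b). In condition 3, the term $d(p,q)$ absorbs the variation of $w-v(y)$, so $w(q)\ge w(p)-2/N$. Taking the supremum over $p$, we obtain
$$g(t)\ge g(2t)/2-2t/N-3\eta.$$
At a minimizer, $g(2t)\ge g(t)$ and $-3\eta\ge g(t)/4$. Hence $g(t)\ge-8t/N$, which proves (c). ∎

Apply Lemma 6.1 with $\epsilon_n=10^{-6}2^{-n}$, $n\ge1$, to obtain $Y_n,F_n,v_n$. Let $Z$ be the $c_0$-sum of the spaces $Y_n$. Put
$$\phi_n(y)=F_n(y_n),\qquad G=\sup_n\phi_n,\qquad\theta_n=\langle2-(G-\phi_n)/\epsilon_n\rangle.$$
The function $G$ is convex and $1$-Lipschitz. Define $U_n:Z\to Z$ by
$$(U_ny)_n=v_n(y_n),\qquad(U_ny)_{n+1}=v_{n+1}(y_{n+1})+6\cdot\mathbf1,\qquad(U_ny)_j=-6y_j\ \text{ otherwise}.$$
On $\{G>1/2\}$, only finitely many $\theta_n$ are locally nonzero, and at each point one of them equals $1$. On this set
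$$U=\sum_n\theta_n\prod_{j>n}(1-\theta_j)\,U_n$$
is therefore a locally Lipschitz convex combination of the $U_n$, and $\|Uy\|\le6\|y\|+8$.

If $U_n$ has positive weight at $y$, then $\phi_{n+1}(y)<G(y)$. Using (a) and $F_j^0(y_j,-y_j)\le-\phi_j(y)$, we obtain
$$G^0(y,w)\le0\quad\text{whenever }\|w-Uy\|\le1/8.\tag{6.2}$$

**Lemma 6.2.** *Let $y^*=(2\cdot\mathbf1,0,0,\dots)$ and $\|y^0-y^*\|\le1/8$. Consider a finite sequence $y^{k+1}=y^k+t_kw^k$, where $\|w^k-Uy^k\|\le1/8$ and $t_k$ minimizes $G(y^k+tw^k)$ on $[0,1]$. Then all its terms satisfy $G(y^k)\ge3/2$ and $\|y^k\|\le100$.*

*Proof.* Say that $y$ is *in stage $n$* if
$$G(y)\ge\tfrac32,\quad\|y\|\le100,\quad\theta_n(y)=1>\theta_{n+1}(y),\quad\|y_j\|\le\tfrac12\ \ (j\ge n+2).$$
The point $y^0$ is in stage $1$. Assume inductively that each of $y^0,\dots,y^k$ is in some stage, and that the stage number increases by $0$ or $1$ each time. We prove the same for $y^{k+1}$. All steps considered below start from one of $y^0,\dots,y^k$.

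*A single step.* Consider a step from $y$ in stage $n$, with direction $w$. Put $\theta=\theta_{n+1}(y)$. Then $Uy=(1-\theta)U_ny+\theta U_{n+1}y$ and $\|w\|\le700$. Let $H_n=\phi_{n+1}-\phi_n$, and write $G(t),\phi_j(t),H_n(t)$ for values at $y+tw$.

Apply (b) to $F_n$ if $\theta=0$, and to $F_{n+1}$ if $\theta>0$. In both cases $G(t)\ge G(0)+t/4-2\epsilon_n$. So the step time is at most $8\epsilon_n$.

Let $0\le t\le9\epsilon_n$. Then $G(t)>1>\phi_j(t)$ for $j\ge n+2$, and
$$\phi_{n+1}(t)\ge\phi_{n+1}(0)+(6-6\theta-\tfrac{17}8)t,\qquad\phi_n(t)\le(1-6\theta t)\phi_n(0)+\tfrac{17}8t.$$
Since $\phi_n(0)\ge1$, it follows that
$$H_n(t)\ge H_n(0)+t.\tag{6.3}$$
For $j<n$ we have $\phi_j(1/6)\le1/48$. By convexity, $\phi_j$ has negative right derivative at every such $t$ with $\phi_j(t)>1$. Consequently,
$$G=\max\{\phi_n,\phi_{n+1}\}\quad\text{at the end of the step}.\tag{6.4}$$

*Times and norms.* Each step of stage $n$ starts with $H_n\le\epsilon_n$. By (6.3), for $\beta\ge0$ the steps of this stage that start with $H_n\ge-\beta$ have total time at most $\beta+9\epsilon_n$. Call a step *late* if it starts with $H_n\ge-100\epsilon_n$. Late steps have total time at most $109\epsilon_n$, and they include all steps with $\theta>0$.

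A step of time $t$ increases $\max\{\|y_j\|,1/8\}$ by at most $9t$, and does not increase it when $(Uy)_j=-6y_j$. An increase is thus possible only in late steps of stage $j-2$ and in stages $j-1$ and $j$. For $j\ge2$, it follows that $\|y_j\|\le1/2$ up to and including the first point of stage $j-1$.

Since $G\le17/8$ throughout, stage $n$ starts with $H_n\ge-21/8$. Its total time is therefore at most $3$. Hence all components of $y^{k+1}$ have norm at most $17/8+81<100$.

*The decrease of $G$.* Consider a step of stage $n$ which is neither late nor the first of its stage. Then $\theta=0$, and $G(0)=\phi_n(0)$ by (6.4). For $t\le9\epsilon_n$ we have $H_n(t)\le H_n(0)+11t<0$. For $j<n$,
$$\phi_j(t)\le(1-6t)G(0)+t/8\le G(0)-5t\le\phi_n(t).$$
Thus $G(t)=\phi_n(t)$ on $[0,9\epsilon_n]$. By convexity, the step time minimizes $\phi_n$ on $[0,\infty)$. By (c), the step lowers $G$ by at most $\epsilon_n$ times its time.

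The other steps of stage $n$ have total time at most $117\epsilon_n$. The total decrease in this stage is at most $3\epsilon_n+700\cdot117\epsilon_n<10^5\epsilon_n$. Therefore $G(y^{k+1})\ge15/8-1/10>3/2$.

If $y^k$ is in stage $n$, the estimate for late steps also gives $\|y^{k+1}_j\|\le1/2$ for $j\ge n+2$. Together with (6.4), this places $y^{k+1}$ in stage $n$ or $n+1$. ∎

*Completion of the proof of Theorem 2.3.* Every separable Banach space is a quotient of $\ell_1$ [9], so there is a bounded linear surjection $Q:X\to Z$. Scale it so that each $y$ has a preimage of norm at most $\|y\|$. Patching such preimages with a locally Lipschitz partition of unity subordinate to balls of radius $1/16$ gives a locally Lipschitz map $S:Z\to X$ with
$$\|QSy-y\|\le1/16,\qquad\|Sy\|\le\|y\|+1.$$
Define
$$f(x)=\max\{G(Qx),\|x\|/2000\},\qquad\chi(x)=\langle4G(Qx)-3\rangle\,\langle1001-\|x\|\rangle,$$
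$$Vx=-x+\chi(x)\,S(Qx+UQx),$$
where the last term is zero if $\chi(x)=0$. The map $V$ is locally Lipschitz and bounded on bounded sets.

Where $\chi>0$, the function $f$ locally equals $G\circ Q$. There $Vx$ is a convex combination of $-x$ and $S(Qx+UQx)-x$, and $Q$ maps the latter to within $1/16$ of $UQx$. By (6.2), $V\in\mathcal A$.

Choose $z^*\in B(2)$ with $Qz^*=y^*$. The conditions
$$\|z\|\le1000,\qquad\|Qz-y^*\|\le\tfrac18,\qquad\sup_{x\in B(1000)}\|Wx-Vx\|\le\min\Big\{1,\frac1{16\|Q\|}\Big\}$$
define a weak neighborhood of $(z^*,V)$. Let $(x_k)$ be a line search sequence for a pair $(z,W)$ in it.

Assume inductively that $\|x_k\|\le1000$ and that $Qx_0,\dots,Qx_k$ is a sequence as in Lemma 6.2. Then $\chi(x_k)=1$, and
$$\|x_k+Wx_k\|\le710,\qquad\|QWx_k-UQx_k\|\le1/8.$$
The segment $[x_k,x_k+Wx_k]$ thus lies in $B(1000)$. Lemma 6.2, applied with one more step, shows that $G\circ Q\ge3/2$ on the whole segment. Hence $f=G\circ Q$ there, and the inductive assumption holds for $k+1$. It follows that $f(x_k)\ge3/2$ for all $k$. ∎

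## References

1. S. Aizicovici, S. Reich and A. J. Zaslavski, *A generic convergence theorem for continuous descent methods in Banach spaces*, Preprint ESI 1772, Vienna, 2006.
2. S. Aizicovici, S. Reich and A. J. Zaslavski, *Most continuous descent methods converge*, Arch. Math. (Basel) **85** (2005), 268–277.
3. S. Aizicovici, S. Reich and A. J. Zaslavski, *Minimizing convex functions by continuous descent methods*, Electron. J. Differential Equations **2010**, No. 19, 1–7.
4. A. Asl and M. L. Overton, *Analysis of the gradient method with an Armijo–Wolfe line search on a class of nonsmooth convex functions*, arXiv:1711.08517.
5. S. Bates, W. B. Johnson, J. Lindenstrauss, D. Preiss and G. Schechtman, *Affine approximation of Lipschitz functions and nonlinear quotients*, Geom. Funct. Anal. **9** (1999), 1092–1127.
6. J. Bolte and E. Pauwels, *Curiosities and counterexamples in smooth convex optimization*, arXiv:2001.07999.
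7. H. B. Curry, *The method of steepest descent for nonlinear minimization problems*, Quart. Appl. Math. **2** (1944), 258–261.
8. P. Enflo, *Banach spaces which can be given an equivalent uniformly convex norm*, Israel J. Math. **13** (1972), 281–288.
9. J. Lindenstrauss and L. Tzafriri, *Classical Banach Spaces I*, Springer, Berlin, 1977.
10. S. Reich and A. J. Zaslavski, *Generic convergence of descent methods in Banach spaces*, Math. Oper. Res. **25** (2000), 231–242.
11. S. Reich and A. J. Zaslavski, *The set of divergent descent methods in a Banach space is σ-porous*, SIAM J. Optim. **11** (2001), 1003–1018.
12. P. Wolfe, *A method of conjugate subgradients for minimizing nondifferentiable functions*, Math. Programming Stud. **3** (1975), 145–173.
13. W. I. Zangwill, *Nonlinear Programming: A Unified Approach*, Prentice-Hall, Englewood Cliffs, 1969.
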